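\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\pix}{pix}
\DeclareMathOperator{\st}{st}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\eps}{\varepsilon}

\title{Pixed points versus fixed points: avoiding a single pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every permutation factors uniquely as an increasing sequence followed by a desarrangement, and the letters of the first factor are its pixed points. Pixed points and fixed points are equidistributed over the symmetric group. Bsila, Cox, Hugo, Styron, and Zhuang conjectured that they remain so over nine classes defined by two or three patterns of length 3, and this was recently proved. We show that a single pattern of length $k\geq3$ never suffices: the two distributions differ over its avoiders of some length $n\leq k+3$. The bound $k+3$ cannot be replaced by $k+2$, as we construct a pattern of length 10 for which the distributions agree for all $n\leq12$.
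\end{abstract}

\section{Introduction}

Write $\Sym_n$ for the set of permutations $\pi=\pi_1\pi_2\cdots\pi_n$ of $[n]=\{1,2,\dots,n\}$, and $\fix(\pi)$ for the number of $i$ with $\pi_i=i$. A \textit{derangement} is a permutation with $\fix(\pi)=0$. The \textit{first ascent} of a sequence of distinct integers is the length of its longest decreasing prefix, and the sequence is a \textit{desarrangement} when this number is even. Each permutation has a unique \textit{pixed factorization} $\pi=\iota\delta$ with $\iota$ increasing and $\delta$ a desarrangement. The letters of $\iota$ are the \textit{pixed points} of $\pi$, and $\pix(\pi)$ is their number. For example, $\pi=257314689$ has $\iota=257$, so $\pix(\pi)=3$, while $\fix(\pi)=2$.

D\'esarm\'enien \cite{Des} showed that desarrangements and derangements are equinumerous, and D\'esarm\'enien and Wachs \cite{DW} refined this by descent sets. Pixed points are due to Foata and Han \cite{FH1,FH2}, who established several joint equidistributions extending that of $\pix$ and $\fix$ over $\Sym_n$.

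To \textit{standardize} a sequence of $k$ distinct integers is to relabel it by $1,2,\dots,k$, keeping the relative order. A subsequence of $\pi$ that standardizes to $\sigma$ is an \textit{occurrence} of the \textit{pattern} $\sigma$. We say that $\pi$ \textit{contains} $\sigma$ if it has an occurrence and \textit{avoids} $\sigma$ otherwise. For a set $\Pi$ of patterns, $\Sym_n(\Pi)$ consists of the permutations in $\Sym_n$ avoiding all of them.

Bsila, Cox, Hugo, Styron, and Zhuang \cite{B} counted the desarrangements in $\Sym_n(\Pi)$ for every $\Pi\subseteq\Sym_3$, and compared the answers with the fixed point enumerations of Robertson--Saracino--Zeilberger \cite{RSZ} and Mansour--Robertson \cite{MR}. Among the sets with $1\leq|\Pi|\leq3$, they found ten for which derangements and desarrangements are equinumerous. They conjectured that $\pix$ and $\fix$ are equidistributed for nine of these, namely all except the singleton $\{132\}$. Dong and Xu \cite{DX} proved the nine equidistributions with generating functions, and Henke, Stephens, and Zhuang \cite{HSZ} proved them bijectively. Both papers refine them by descents.

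These results concern patterns of length 3, and each of the nine sets has two or three elements. We ask whether one pattern can be enough if it may be arbitrarily long.

\begin{thm}\label{t-main}
Let $k\geq3$ and $\sigma\in\Sym_k$. For some $n\leq k+3$, the statistics $\pix$ and $\fix$ are not equidistributed over $\Sym_n(\sigma)$.
\end{thm}

The two statistics agree on monotone permutations. Hence they are equidistributed over $\Sym_n(\sigma)$ for all $n$ precisely when $\sigma$ is $1$, $12$, or $21$. A nonempty set of patterns of length at least 3 that preserves the equidistribution therefore has at least two elements, and $\{132,312\}$ attains this bound \cite{DX,HSZ}.

A single pattern can nevertheless come close, and the constant 3 in Theorem \ref{t-main} is best possible.

\begin{thm}\label{t-ex}
Let $\sigma=9\;1\;8\;10\;7\;2\;3\;4\;5\;6$. Then $\pix$ and $\fix$ are equidistributed over $\Sym_n(\sigma)$ for all $n\leq12$, but not for $n=13$.
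\end{thm}

We work with the permutations that contain $\sigma$. Pratt \cite{Pratt} observed that there are $k^2+1$ of length $k+1$, and Ray and West \cite{RW} studied those of length $k+2$. In Section \ref{s-count} we refine Pratt's count by both statistics. This rules out many patterns, but not all. For the others we show, roughly, that a pixed point can often be moved without destroying the pattern, while a fixed point seldom can. Sections \ref{s-fixed} and \ref{s-der} carry this out for patterns with and without fixed points, and Section \ref{s-ex} proves Theorem \ref{t-ex}.

\section{Counting permutations that contain a pattern}\label{s-count}

Fix $\sigma\in\Sym_k$ and let $U_n=\Sym_n\setminus\Sym_n(\sigma)$. Call $\sigma$ \textit{balanced at $n$} if $\pix$ and $\fix$ are equidistributed over $U_n$, or equivalently over $\Sym_n(\sigma)$. The $i$th letter of an occurrence \textit{plays} $\sigma_i$, and the letters outside the occurrence are \textit{extra}. We write $\pi-z$ for the result of deleting the letter $z$ from $\pi$ and standardizing.

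\subsection{Covers}

The elements of $U_{k+1}$ are the \textit{covers} of $\sigma$. A \textit{cell} is a pair $(a,b)$ with $0\leq a,b\leq k$. It gives the cover $\sigma[a,b]$ obtained by adding 1 to all letters greater than $b$ and inserting $b+1$ after position $a$. The letter $\sigma_i=v$ \textit{links} $(i-1,v-1)$ to $(i,v)$, and also links $(i-1,v)$ to $(i,v-1)$. It is \textit{inside} a rectangle of cells if these four cells belong to the rectangle. The following is the usual proof of Pratt's count.

\begin{lem}\label{l-cells}
Two cells give the same cover if and only if they are joined by a chain of links, and the cells giving one cover form a path on a line of slope $\pm1$. In particular, $\sigma$ has $k^2+1$ covers. An $x\times y$ rectangle with $e$ letters inside gives $R$ covers, where
\begin{equation}\label{e-rect}
R=xy-2e=x+y-1+\eps,\qquad \eps=(x-1)(y-1)-2e\geq(\min(x,y)-1)(\max(x,y)-3).
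\end{equation}
Also $R\geq\max(x,y)$, and $\eps\geq0$ unless $x=y=2$, in which case $\eps\geq-1$.
\end{lem}

\begin{proof}
Linked cells both give a cover in which $\sigma_i$ is replaced by two consecutive integers. Conversely, suppose $\pi-\pi_i=\pi-\pi_j=\sigma$ with $i<j$. For $i\leq t<j$, each of $\pi_t,\pi_{t+1}$ plays $\sigma_t$ in one of the two occurrences, so they differ by 1. Thus $\pi_i\cdots\pi_j$ is a monotone sequence of consecutive integers, and deleting any of its letters gives $\sigma$. This proves the first assertion.

It follows that the number of covers given by a rectangle is its number of cells minus its number of links. The inequalities follow from $e\leq\min(x,y)-1$ and the fact that cells in one row or column give distinct covers.
\end{proof}

\subsection{Pixed points}

Let $\ell$ be the length of the longest increasing prefix of $\sigma$, and put $p=\pix(\sigma)$. If $\sigma$ is not increasing, let $\rho=\sigma_{\ell+1}\cdots\sigma_k$, let $r$ be the first ascent of $\rho$, and put $s=\lceil r/2\rceil$. Thus $\sigma_\ell>\sigma_{\ell+1}>\cdots>\sigma_{\ell+r}$. We say that $\sigma$ has \textit{even type} or \textit{odd type} according to the parity of $r$. Then $p=\ell$ for even type and $p=\ell-1$ for odd type. Let $P_j$ be the number of covers with $j$ pixed points.

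\begin{lem}\label{l-pix}
If $\sigma$ is increasing, then $P_0=k$. Otherwise $P_j=k$ for $0\leq j\leq\ell-2$, $P_j=0$ for $j\geq p+2$, and:
\begin{enumerate}
\item[\textup{(a)}] for even type, $P_{p-1}=k+s(k-2)$ and $P_{p+1}=k+1-p$;
\item[\textup{(b)}] for odd type, $P_{p+1}=k+1-p+s(k-2)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $w$ be the word of length $k-1$ recording the rises $A$ and falls $D$ of $\sigma$. Inserting a new maximum in the $k+1$ possible places produces, once each, the words obtainable from $w$ by inserting one letter. The same is true in every row of cells, because the multiset of descent sets of the shuffles of two disjoint sequences depends only on their lengths and descent sets \cite{Sta}. The $2k$ links correspond to the insertions of $A$ or $D$ in the $k$ slots of $w$. So if the inserted letter lies in a maximal string of $t$ equal letters, then the resulting word belongs to $k+1$ cells and $t$ links, and hence to $k+1-t$ covers. This settles the increasing case.

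A permutation whose word begins $A^jD^t$, with $t\geq1$ maximal, has $j$ pixed points if $t$ is odd and $j+1$ if $t$ is even. Now $w$ begins $A^{\ell-1}D^r$, and only the following insertions can change $\pix$.
\begin{center}
\begin{tabular}{l|c|l}
insertion & covers & $\pix$\\\hline
$D$ after $A^j$, for $0\leq j\leq\ell-2$ & $k$ & $j$\\
$A$ at the start & $k+1-\ell$ & $p+1$\\
$A$ after $A^{\ell-1}D^t$, for $0<t<r$ & $k$ & $\ell-1$ if $t$ is odd, else $\ell$\\
$D$ after $A^{\ell-1}$ & $k-r$ & $\ell-1$ if $r$ is even, else $\ell$
\end{tabular}
\end{center}
Adding these contributions gives the result.
\end{proof}

\subsection{Fixed points}

Suppose now that $\sigma$ is balanced at $k$, so it has $p$ fixed points $f_1<\cdots<f_p$. Put $f_0=0$ and $f_{p+1}=k+1$. The integer intervals $B_j=[f_j,f_{j+1}-1]$ are the \textit{blocks}, and their sizes $g_0,\dots,g_p$ sum to $k+1$. Call $i$ an \textit{upper point} if $\sigma_i=i+1$, and a \textit{lower point} if $\sigma_{i+1}=i$. In either case $i-1$, $i$, and $i+1$ lie in one block. For example, $15324$ has blocks $\{0\}$, $\{1,2\}$, $\{3,4,5\}$ and the lower point 4.

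The cells $(a,a)$ insert a fixed point. They give $k+1-p$ covers, which we call \textit{trivial}. Let $F_j$ be the number of covers with $j$ fixed points, and let $G$ be the number of nontrivial covers with $p+1$ fixed points.

\begin{lem}\label{l-fix}\leavevmode
\begin{enumerate}
\item[\textup{(a)}] Let $a\in B_i$ and $b\in B_j$ be distinct. Then $\fix(\sigma[a,b])=p-|i-j|+u$, where $u$ counts the upper points \textup{(}if $a<b$\textup{)} or lower points \textup{(}if $a>b$\textup{)} strictly between $a$ and $b$.
\item[\textup{(b)}] For $i\neq j$, the rectangle $B_i\times B_j$ shares no cover with another product of blocks, except that $(f-1,f)$ and $(f,f-1)$ give the same cover for each fixed point $f$.
\item[\textup{(c)}] If $i$ is the only upper point in $B_j$, then the rectangle of cells in $B_j\times B_j$ with $a<i<b$ gives $g_j-3+\eps$ nontrivial covers, with $\eps$ as in \eqref{e-rect}. None of them comes from a cell with $a>b$. The symmetric statement holds for lower points.
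\end{enumerate}
\end{lem}

\begin{proof}
The position of $\sigma_t$ increases when $t>a$, and its value increases when $\sigma_t>b$. This gives (a). Part (b) holds because only a fixed point can link cells in different products of blocks. The rectangle in (c) has side lengths summing to $g_j-1$. By (b), a chain from it to a cell with $a\geq b$ stays in $B_j\times B_j$, so it must use the link from $(i-1,i+1)$ to $(i,i)$. There is exactly one such chain, and its cover is trivial.
\end{proof}

Inversion and reverse-complementation preserve containment and $\fix$. The first exchanges upper and lower points, and the second reverses the order of the blocks. They do not preserve $\pix$, so we use them only when counting by fixed points.

\subsection{Twins}

Let $\st$ be $\fix$ or $\pix$. The \textit{reduction} of a permutation is the derangement or desarrangement $\delta$ obtained by deleting its $\st$-points and standardizing (see \cite{FH2}). If $\delta$ has length $M$, then the permutation is encoded by $\delta$ together with an arbitrary monomial in $y_0,\dots,y_M$. The exponent of $y_t$ is the number of $\st$-points that exceed exactly $t$ of the undeleted letters. Multiplying by a variable inserts one $\st$-point, and we call the result an \textit{extension}. There are $M+1$ extensions. Two distinct permutations have at most one common extension, and none if their reductions differ.

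A \textit{pair of twins} consists of two distinct covers, not both trivial, that have $\ell$ fixed points and a common extension. Let $\kappa$ be the number of such pairs.

\begin{lem}\label{l-twins}
Suppose $\sigma$ is not increasing and is balanced at $k$, $k+1$, and $k+2$. Then $\kappa\geq\Lambda$, where
\[
\Lambda=\begin{cases}p(k-p-s),&\text{for even type,}\\ s\ell-1,&\text{for odd type.}\end{cases}
\]
If $\kappa=\Lambda$, then every element of $U_{k+2}$ with $\ell+1$ fixed points is an extension of a cover.
\end{lem}

\begin{proof}
We first take $\st=\pix$. Put $m=k-\ell$ and $M=m+1$, and let $X$ be the set of covers with $\ell$ pixed points. An occurrence of $\sigma$ uses at most $\ell$ pixed points, and its copy of $\rho$ uses none. So the elements of $U_{k+2}$ with $\ell+1$ pixed points are exactly the extensions of elements of $X$. Moreover, the reductions of elements of $X$ are exactly the desarrangements that cover the standardization of $\rho$.

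Let $c$ be the number of these reductions, and let $N$ count the elements of $X$ that are not extensions of $\sigma$. Applying Lemma \ref{l-pix} to $\sigma$ and to $\rho$ gives
\[
\begin{array}{llll}
N=(k-1)m-s(k-2), & c=m(m-1)-s(m-2), & \Lambda=N-c & \text{(even type)},\\
N=s(k-2), & c=s(m-2)+2, & \Lambda=N-c+1 & \text{(odd type)}.
\end{array}
\]

Call two elements of $X$ adjacent if they have a common extension. We claim that those with a given reduction $\delta$ form a connected graph. If the extra letter is a specified letter $z$ of $\delta$, then the only freedom is the rank of $z$ among the pixed points lying in the same gap between values of $\rho$. These covers form a path. By the proof of Lemma \ref{l-cells}, the possible $z$ are consecutive in position and value. The paths for two neighboring choices share the cover with no pixed point between them in value. Finally, a cover whose extra letter is a pixed point is an extension of $\sigma$. Such covers lie in $X$ only for odd type, and they are pairwise adjacent. The one obtained by doubling $\sigma_\ell$ also has an occurrence omitting $\delta_1$. This proves the claim.

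List $X$ so that any extensions of $\sigma$ come first, and each later element is adjacent to an earlier one unless its reduction is new. The initial elements have $E$ extensions in total, where $E=\binom{M+2}{2}$ for odd type and $E=0$ for even type. Of the $N$ later elements, $\Lambda$ repeat a reduction. So $X$ has at most $E+(M+1)N-\Lambda$ extensions.

Now take $\st=\fix$. Balance at $k+1$ gives exactly $N$ nontrivial covers with $\ell$ fixed points. The covers with $\ell$ fixed points therefore have at least $E+(M+1)N-\kappa$ extensions. Balance at $k+2$ yields both assertions.
\end{proof}

\section{Patterns with fixed points}\label{s-fixed}

Throughout Sections \ref{s-fixed} and \ref{s-der}, assume that $k\geq3$ and that $\sigma$ is balanced at $k$ and $k+1$. The increasing pattern has $F_0=2$ and $P_0=k$, so it is excluded. Table \ref{tb} lists the remaining cases.

\begin{table}[ht]
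\centering
\begin{tabular}{|l|c|l|}
\hline
Pattern & Balance fails by length & Reference\\\hline
$\ell\geq3$ & $k+1$ & Proposition \ref{p-long}\\
$\ell\leq2$, even type & $k+2$ & Proposition \ref{p-even}\\
$\ell=2$, odd type & $k+2$ & Proposition \ref{p-odd}\\
$\ell=1$, odd type & $k+3$ & Proposition \ref{p-der}\\\hline
\end{tabular}
\caption{The cases of Theorem \ref{t-main}.}\label{tb}
\end{table}

By Lemma \ref{l-pix}, we have $F_j=k$ for $j\leq\ell-2$, and
\begin{equation}\label{e-cond}
G=0\text{ and }F_{p-1}=(s+1)(k-2)+2\ \text{ (even type)},\qquad G=s(k-2)\ \text{ (odd type)}.
\end{equation}
No cover has $p+2$ or more fixed points, so each block has at most one upper point and at most one lower point. For even type, $G=0$ and Lemma \ref{l-fix} have two further consequences. A block containing such a point has size 3, and two adjacent blocks cannot contain points of the same kind.

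When $p\geq1$, obtain $H_0$ from $B_0$ by removing the elements smaller than its upper point, and $H_p$ from $B_p$ by removing the elements larger than its upper point. Nothing is removed from a block without an upper point. Put $H_j=B_j$ for $0<j<p$, and let $h_j=|H_j|$. Define $H_j'$ and $h_j'$ in the same way from the lower points. Note that $h_j,h_j'\geq2$ whenever $g_j\geq2$.

\subsection{A long increasing prefix}

\begin{prop}\label{p-long}
We have $\ell\leq2$.
\end{prop}

\begin{proof}
Suppose $\ell\geq3$. Put $q=1$ for odd type and $q=2$ for even type, so that $p\geq q+1$ and $F_{p-q}=k$. Since $F_0>0$, the interior blocks $B_1,\dots,B_{p-1}$ contain no upper points or contain no lower points. By symmetry, assume the former. We exhibit $k+1$ covers with $p-q$ fixed points.

Take the rectangles $H_j\times H_{j+q}$, the cells $(a,f_{q+1})$ with $a\in B_0\setminus H_0$, and the cells $(f_{p-q}-1,b)$ with $b\in B_p\setminus H_p$. These families give disjoint sets of covers. This follows from Lemma \ref{l-fix}(b), except for the last two when $p=q+1$. A chain joining those would have to use the letter at the upper point of $B_0$, which is not inside $B_0\times B_p$.

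The indices in one residue class modulo $q$ form a path with at least one edge $\{j,j+q\}$. Use $R\geq x+y-1$ on an edge whose rectangle is not $2\times2$, and $R\geq\max(x,y)$ on the others. The rectangles of the class then give at least $\sum h_j-1$ covers, the sum being over the class. If every $h_j$ in the class is 2, we get at least $\sum h_j-2$ instead. Let $t$ be the number of classes of this last kind. We have found $k+1-q-t$ covers, and we need $q+t$ more.

Let $q=1$. If $g_{j-1}\geq2$ or $g_j\geq2$, then $(f_j,f_j-2)$ or $(f_j+1,f_j-1)$, respectively, gives a new cover. There is such a $j$ because $\sigma$ is not increasing, and there are $p\geq2$ of them if $t=1$.

Let $q=2$. If no interior block has a lower point, then the rectangles $H'_{j+2}\times H'_j$ give at least $p-1+t\geq2+t$ new covers. Otherwise an interior block has size 3, so $t\leq1$. There are then two adjacent interior blocks of which exactly one has a lower point. By symmetry, say $B_{j+1}$ has one and $B_j$ does not. The cells $(a,f_j-1)$ with $a\in\{f_{j+1},f_{j+1}+1,f_{j+2}\}$ give $3\geq2+t$ new covers.
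\end{proof}

\subsection{Even type}

Here $p=\ell\in\{1,2\}$ and $\sigma_p>\cdots>\sigma_{p+2s}$. A decreasing run through the fixed point $f_1=g_0$ must end by position $2g_0-1$. Hence
\begin{equation}\label{e-run}
s\leq g_0-2\qquad\text{if }p=2\text{ and }g_0\geq2.
\end{equation}

\begin{lem}\label{l-special}
If $\sigma$ has even type, then it has no upper or lower points.
\end{lem}

\begin{proof}
Call a block \textit{special} if it contains such a point, and recall that it then has size 3.

First let $p=1$. The block $B_0$ is not special, since $\sigma_3=3$ would give $\sigma_1>\sigma_2>3$. Suppose $B_1$ is special, so $g_0=k-2\geq2$. If it has points of both kinds, then $F_0=4(k-2)-1$, and \eqref{e-cond} shows that $k-2$ divides 3. Then $\sigma=21354$, contradicting $\sigma_2>\sigma_3$. If it has only one, then $B_0\times H_1$ and $H_1'\times B_0$ each have one letter inside, and $F_0=5(k-2)-5$. Now \eqref{e-cond} reads $(4-s)(k-2)=7$, so $k=9$ and $s=3$. This requires $\sigma_1>\cdots>\sigma_7=7$, which is impossible.

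Now let $p=2$, so that $F_0=k$ and $F_1=(s+1)(k-2)+2$. There are three cases.

\textit{Case 1: $B_1$ is special.} As $F_0>0$, it has a point of only one kind, say lower. Then $B_0$ and $B_2$ have no lower points. Put $d=g_0+g_2-h_0-h_2\leq2$, and note that $g_0+g_2=k-2$. The covers without fixed points come from $H_0\times H_2$, so $F_0=k$ forces $\eps=3+d$ for that rectangle. Hence $h_0,h_2\geq2$ and $h_0+h_2\geq6$, so $k-2\geq6+d$.

The products of $B_1$ with $B_0$ and $B_2$, in both orders, contain four rectangles whose covers have one fixed point. Together they have $3(h_0+h_2)+2(g_0+g_2)$ cells, at most two letters inside, and two shared covers. The rectangle $B_2\times B_0$ gives at least $k-3$ more. Thus $F_1\geq6(k-2)-7-3d$, and
\[
(5-s)(k-2)\leq9+3d<2(k-2).
\]
So $s\geq4$. The run $\sigma_2>\cdots>\sigma_{2s+2}$ cannot contain both fixed points $g_0$ and $g_0+3$, whence $g_0\geq2s\geq8$. Then $h_0=g_0$ and $d\leq1$, and \eqref{e-rect} gives $\eps\geq5>3+d$, a contradiction.

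\textit{Case 2: $B_0$ is special and $B_1$ is not.} Then $\sigma$ begins $2\,\sigma_2\,3\,1$, so $k\geq f_2\geq5$, $s=1$, and $F_0+F_1=3k-2$. The rectangles $[1,2]\times[3,k]$ and $[3,k]\times[0,2]$ each have one letter inside, and they share one cover. The cells $(0,f_2)$, $(f_2-1,f_2)$, $(f_2-2,f_2)$, and $(f_2,f_2-2)$ give four further covers. All of these have fewer than two fixed points, and they number $5k-11>3k-2$.

\textit{Case 3: only $B_2$ is special.} If $g_0=1$, then $k=F_0=h_2+h_2'\leq5$. This forces $\sigma=15324$, for which $F_1=9$ and $P_1=8$. Otherwise $g=g_0\geq s+2\geq3$ by \eqref{e-run}. From $k=F_0\geq2(2g-2)$ we get $g_1=k-2-g\geq g$. The four rectangles formed with $B_1$ give
\[
F_1\geq2(gg_1-2g+2)+2(2g_1-2)-2.
\]
On the other hand, \eqref{e-run} gives $F_1\leq(g-1)(g+g_1)+2$. The lower bound exceeds the upper bound by $(g+5)g_1-g^2-3g-4\geq2g-4>0$.
\end{proof}

\begin{prop}\label{p-even}
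If $\sigma$ has even type, then it is not balanced at $k+2$.
\end{prop}

\begin{proof}
Suppose it is, and let $\delta$ be the derangement to which $\sigma$ reduces. By Lemma \ref{l-special}, the covers with $p$ fixed points come from the cells $(a,b)\in B_j\times B_j$ with $a\neq b$. Such a cover has reduction $\delta[a-j,b-j]$. Covers from one block have the same fixed points, so they are determined by their reductions.

A pair of twins thus comes from two blocks $B_j,B_{j'}$ of size at least 2, with $j<j'$, and from two cells of $\delta$ joined by a chain. Put $t=f_{j+1}-j-1$. Both coordinates of the first cell are at most $t$, and both coordinates of the second are at least $t$. So the chain has slope 1. It uses the letter $\delta_t$ if it lies above the diagonal, and $\delta_{t+1}$ if it lies below. Therefore $\kappa\leq2\binom{\nu}{2}$, where $\nu$ is the number of blocks of size at least 2.

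If $p=1$, then $F_0$ is odd by \eqref{e-rect} and Lemma \ref{l-fix}(b), so $s$ is even by \eqref{e-cond}. Lemma \ref{l-twins} gives $k-1-s\leq2$, while $k-1\geq2s$. Hence $s=2$ and $\sigma=54321$. But then $F_0=9$ and $P_0=11$.

If $p=2$ and $g_0\geq2$, then \eqref{e-run} gives $k=F_0\geq2(g_0+g_2-1)\geq2s+2+2g_2$. Hence $\Lambda\geq2+4g_2$. This contradicts Lemma \ref{l-twins}, since $\kappa\leq2$ when $g_2=1$ and $\kappa\leq6$ always.

If $p=2$ and $g_0=1$, then $2(k-2-s)\leq\kappa\leq2$ and $k-2\geq2s$, which forces $\sigma=1432$. The table below counts, by reduction, the permutations of length 6 that contain $1432$ and have two pixed points or two fixed points. Each reduction has 15 candidates.
\begin{center}
\begin{tabular}{c|ccccccccc}
reduction&2134&2143&3124&3142&3241&4123&4132&4231&4321\\
$\pix=2$&3&5&4&4&7&3&10&7&10\\\hline
reduction&2143&2341&2413&3142&3412&3421&4123&4312&4321\\
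$\fix=2$&6&3&7&7&5&6&3&6&6
\end{tabular}
\end{center}
The totals are 53 and 49, so $1432$ is not balanced at 6.
\end{proof}

\subsection{Odd type}

Here $p=\ell-1\in\{0,1\}$. The next lemma covers both values.

\begin{lem}\label{l-oddtwins}
If $\sigma$ has odd type, then $\kappa$ is at most the number of blocks that contain an upper point $i$ and a lower point $j$ with $|i-j|\geq2$.
\end{lem}

\begin{proof}
The number of \textit{excedances} (indices $t$ with $\pi_t>t$) depends only on the reduction. Among the covers with $p+1$ fixed points, those from $B_0\times B_1$ have one excedance fewer than $\sigma$, those from $B_1\times B_0$ have one more, and the rest have as many as $\sigma$. Within each of the first two families, all covers have the same fixed points. So these two families take part in no twins.

Every other nontrivial cover with $p+1$ fixed points arises from an upper or lower point as in Lemma \ref{l-fix}(c). Deleting its new fixed point leaves a permutation $\tau\neq\sigma$ with the same fixed points as $\sigma$. For an upper point $i$, we have $\tau=\beta\circ\sigma\circ\alpha$, where $\alpha$ and $\beta$ are the cycles
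\[
\alpha(a)=i,\quad\alpha(t)=t-1\ \ (a<t\leq i);\qquad \beta(i+1)=b,\quad\beta(v)=v-1\ \ (i+1<v\leq b).
\]
Here $a\leq i<b$ are non-fixed indices in the block of $i$. The description for a lower point is obtained by inversion. Since $\tau$ is determined by its reduction, twins are both nontrivial and produce the same $\tau$ from two different points.

Suppose these points lie in different blocks. By symmetry, let one be the upper point $i$. Let $I$ be the set of non-fixed indices in its block, and put $T=\{t\in I:\sigma_t\in I\}$. The cycles for the other point fix $I$ pointwise. So $T=\{t\in I:\tau_t\in I\}$, and $\tau$ agrees with $\sigma$ on $T$. It follows that $\alpha$ preserves $T$ and $\beta$ preserves $\sigma(T)$. As $i\in T$, we get $[a,i]\subseteq T$ and $[i+1,b]\subseteq\sigma(T)$. Then $\tau$ agrees with $\sigma$ outside $T$ as well, a contradiction.

The points are therefore an upper point $i$ and a lower point $j$ in one block, and by symmetry $i\leq j$. We show that $j\geq i+2$ and that $\tau$ is unique. The description from the lower point gives a number $b'$ such that, for $t\leq i$,
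\[
\tau_t=\begin{cases}\sigma_t+1,&\text{if }b'\leq\sigma_t<j,\\ \sigma_t,&\text{otherwise.}\end{cases}
\]
Call $t\leq i$ \textit{raised} in the first case. The letters of $\tau$ after position $i$ have the same relative order as those of $\sigma$. So the raised positions determine $\tau$, and there is at least one. They lie in $[a,i]$, because $\tau_t\leq\sigma_t$ for $t<a$.

For $a<t\leq i$ we have $\sigma_t\leq\tau_t=\beta(\sigma_{t-1})\leq\sigma_{t-1}$, so $\sigma_a>\cdots>\sigma_i=i+1$. Let $c$ be the last raised position. Then $i+1\leq\sigma_c<j$, and the raised positions are the $t\leq i$ with $\sigma_c\leq\sigma_t<j$. It remains to determine $c$.

For $c<t\leq i$, the equation $\sigma_t=\beta(\sigma_{t-1})$ gives $\sigma_{t-1}=\sigma_t+1$. Suppose that also $\sigma_{c-1}=\sigma_c+1$. This value is $\tau_c$, so $c-1$ is raised. Then $a\leq c-1$ and $b=\tau_a\geq\sigma_{c-1}$, whence $\tau_c=\beta(\sigma_{c-1})=\sigma_c$, a contradiction. Thus $c$ begins the longest decreasing string of consecutive integers that ends at position $i$ of $\sigma$.
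\end{proof}

\begin{prop}\label{p-odd}
If $\sigma$ has odd type and $p=1$, then it is not balanced at $k+2$.
\end{prop}

\begin{proof}
Otherwise, Lemmas \ref{l-twins} and \ref{l-oddtwins} give $2s-1\leq\kappa\leq2$. So $s=1$ and $F_0+G=2k-2$. Since $\kappa\geq1$, we may assume by symmetry that $B_0$ has an upper point $i$ and a lower point $j\geq i+2$. Then $h_0\geq4$ and $h_0'\geq2$.

The rectangle $H_0\times H_1$ gives $h_0+h_1-1+\eps$ covers without fixed points. The rectangle of the point $i$ has a side $h_0-1\geq3$, so it contributes at least $g_0-3$ to $G$. The cells $(0,b)$ with $b\in B_1\setminus H_1$ contribute $g_1-h_1$ more. These numbers sum to $k-3+h_0+\eps$.

The rectangle of the point $j$ has a side $j\geq3$, so in the same way the cells below the diagonal give at least $k-3+h_0'+\eps'$, where $\eps'$ belongs to $H_1'\times H_0'$. One cover has been counted twice, and therefore
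\[
F_0+G\geq2k-1+\eps+\eps'.
\]
Here $\eps\geq0$ and $\eps'\geq-1$. If $\eps'=-1$, then $g_1\geq2$, so $h_1\geq2$ and $\eps\geq1$. Thus $F_0+G\geq2k-1$, a contradiction.
\end{proof}

\section{Patterns without fixed points}\label{s-der}

We are left with $p=0$, where $\sigma$ is a derangement with first ascent $2s$. In this section we also assume that $\sigma$ is balanced at $k+2$.

\subsection{The surviving patterns}

\begin{lem}\label{l-corner}
We have $k\geq5$ and $\sigma_1>\sigma_2<\sigma_3$, and $\sigma$ has exactly one upper or lower point in total. Either that point is $1$ or $k-1$, or $\sigma$ is one of
\[
43512,\quad43521,\quad546312,\quad546321.
\]
Moreover, an element of $U_{k+2}$ with at least two fixed points has exactly two, and it is an extension of a cover.
\end{lem}

\begin{proof}
For $k\leq4$ the candidates are $312$, $2143$, $4123$, $3142$, and $4321$. The first three have more than one lower point. The last two have $G=4$ and $G=2$, where \eqref{e-cond} requires 2 and 4. So $k\geq5$.

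An upper or lower point $i$ contributes $k-2+\eps$ to $G=s(k-2)$, where $\eps\geq0$ belongs to a rectangle with sides $i$ and $k-i$. Lemmas \ref{l-twins} and \ref{l-oddtwins} show that $s\leq2$, and that $s=2$ requires two points differing by at least 2. So there are exactly $s$ points, each with $\eps=0$. By \eqref{e-rect}, each has $i\in\{1,k-1\}$ or $(k,i)\in\{(5,2),(5,3),(6,3)\}$. For $(k,i)=(6,3)$ the rectangle has two letters inside. This means $\{\sigma_1,\sigma_2\}=\{5,6\}$ for an upper point and $\{\sigma_5,\sigma_6\}=\{1,2\}$ for a lower point.

If $s=2$, then $\sigma_1>\sigma_2>\sigma_3>\sigma_4$ excludes the point 1. So $k\in\{5,6\}$ and the points are $k-3$ and $k-1$. For $k=6$ this is impossible by the previous paragraph. For $k=5$ it forces $\sigma=53214$, which has two lower points. Hence $s=1$ and $\kappa=\Lambda=0$.

A desarrangement containing $\rho$ has length at least $k$. So $\pix\leq2$ on $U_{k+2}$, and by balance $\fix\leq2$ there too. Lemma \ref{l-twins} now gives the last assertion.

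If the point is neither 1 nor $k-1$, then $\sigma_1>\sigma_2<\sigma_3$ leaves only the four listed patterns together with $645312$ and $645321$. For the latter two, every cover with a fixed point has a reduction beginning $645$. But the concatenation $78\,\sigma$ has two fixed points and a reduction beginning $564$. This contradicts the last assertion.
\end{proof}

\subsection{Three extra letters}

Let $\delta\in\Sym_{k+1}(\sigma)$ be a derangement (for $\st=\fix$) or a desarrangement (for $\st=\pix$). Let $\Gamma(\delta)$ be the set of $x\in[k+2]$ such that the permutation with reduction $\delta$ and the single $\st$-point $x$ contains $\sigma$. Summing over these $\delta$, define
\[
T^{\st}=\sum_\delta|\Gamma(\delta)|\qquad\text{and}\qquad Q^{\st}=\sum_\delta\binom{|\Gamma(\delta)|}{2}.
\]

\begin{lem}\label{l-Q}
If $\sigma$ is also balanced at $k+3$, then $Q^{\fix}\geq(k-1)(k-2)$.
\end{lem}

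\begin{proof}
Put $c=P_0=F_0$. Exactly $(k+2)c+T^{\st}$ elements of $U_{k+2}$ have $\st=1$, so $T^{\fix}=T^{\pix}$. Counting monomials of degree 2 shows that at least
\[
\binom{k+3}{2}c+(k+2)T^{\st}-Q^{\st}
\]
elements of $U_{k+3}$ have $\st=2$. Equality holds for $\pix$, because an occurrence uses at most one pixed point. Thus $Q^{\fix}\geq Q^{\pix}$.

By Lemma \ref{l-pix}, there are $k-2$ covers $\pi$ with $\pix(\pi)=1$ and $\pi-\pi_1\neq\sigma$. In each, $x=\pi_1$ plays $\sigma_1$. Since $\pi_2>\pi_3$, the extra letter is $\pi_2$ or $\pi_3$, and $\pi_3$ is smaller than both $x$ and $\pi_4$. Move $x$ to any of the $k-1$ places after $\pi_3$. The result is a desarrangement $\delta$ with first ascent 2.

We check that $\delta$ avoids $\sigma$. If $\delta-w=\sigma$, then $\delta_1=\pi_2$ plays $\sigma_1$, so $\{\pi_1,\pi_2\}=\{\sigma_1,\sigma_1+1\}$. If the extra letter of $\pi$ is $\pi_2$, this gives $\pi-\pi_1=\sigma$. If it is $\pi_3$, then $\pi_1=\sigma_1+1$ and $\pi_2=\sigma_1=\sigma_2+1$. Hence $w>\delta_1$ and $\pi_3=\delta_2=\sigma_2$. The first three letters of $\pi$ are then decreasing consecutive integers, and again $\pi-\pi_1=\sigma$. Both cases contradict the choice of $\pi$.

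A pixed point inserted just below or just above $x$ can play $\sigma_1$, so $\{x,x+1\}\subseteq\Gamma(\delta)$. The pair $(\delta,x)$ determines both $\pi$ and the chosen place. Therefore $Q^{\pix}\geq(k-1)(k-2)$.
\end{proof}

The next proposition completes the proof of Theorem \ref{t-main}.

\begin{prop}\label{p-der}
We have $Q^{\fix}<(k-1)(k-2)$. Hence $\sigma$ is not balanced at $k+3$.
\end{prop}

\begin{proof}
If $x\in\Gamma(\delta)$, then the fixed point $x$ belongs to the occurrence. There are two extra letters, so $x$ plays a letter $\sigma_t$ with $t,\sigma_t\in[x-2,x]$.

\textit{Case 1: the upper or lower point is $1$ or $k-1$.} By symmetry, assume that $\sigma_2=1$ and that $|\sigma_t-t|\geq2$ for $t\neq2$. The reduction of a cover with a fixed point is then $\sigma$ with its letter 1 possibly moved. By Lemma \ref{l-corner},
\begin{equation}\label{e-min}
\text{if }\omega\in U_{k+2}\text{ has }\fix(\omega)\geq2\text{ and reduction }\eta,\text{ then }\eta-1=\sigma-1.
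\end{equation}

Suppose $\sigma_{j+2}=j$ for some $j\geq2$. Form $\sigma[j+3,j-1]$ if $j<k-2$, or $\sigma[k,k-4]$ if $j=k-2$, and append a new minimum. The result has fixed points 2 and $j+2$. Deleting them and the minimum leaves $\sigma-1$ with two letters interchanged, contrary to \eqref{e-min}. Next suppose that $\sigma_t=t+2$ for two values of $t$. Prepending $k+1$ and $k+2$ in either order creates two fixed points, and the two orders cannot both satisfy \eqref{e-min}.

So, apart from $t=2$, at most one index $j$ has $|\sigma_j-j|\leq2$, and then $\sigma_j=j+2$. Each $x\in\Gamma(\delta)$ therefore arises in one of three ways.
\begin{enumerate}
\item[(A)] The fixed point $x=2$ plays 1. Then $\delta_1$ plays $\sigma_1$, and the extra letters of $\delta$ are 1 and some $w$. The letter of $\delta$ playing $\sigma_t$ equals $\sigma_t$ if it is below $w$, and $\sigma_t+1$ otherwise.
\item[(B)] The fixed point $x=3$ plays 1. The extra letters are 1 and 2, and exactly one of them is among $\delta_1,\delta_2$.
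\item[(C)] The fixed point $x=j+2$ plays $\sigma_j$. The extra letters of $\delta$ have positions at most $j+1$ and values at least $j+2$.
\end{enumerate}
In (B), $\delta_2=1$ would make $\delta$ contain $\sigma$, so the derangement $\delta$ has $\delta_1=2$. In (A) and (C) we have $\delta_1\geq3$. Thus $Q^{\fix}$ is the number of $\delta$ satisfying both (A) and (C). It is zero if $j$ does not exist.

If $j=1$, then $\delta$ is determined by $\delta_1,\delta_2\geq3$, and (A) gives $\delta_1\in\{3,4\}$. So $Q^{\fix}\leq2(k-2)$, which suffices.

If $j\geq3$, then one of $\sigma_3,\sigma_4$ is at least 7, so $k\geq7$. By (C), the letter 1 of $\delta$ is in position 2, 3, or 4. Position 2 is impossible, as (A) would then make $\delta$ contain $\sigma$.

Suppose $\delta_3=1$. Then $w\neq\delta_2$ for the same reason, so (A) leaves at most three possibilities for $(\delta_1,\delta_2)$. In (C), one of $\delta_1,\delta_2$ is extra. The other extra letter has at most $j-2$ positions and $k-j-1$ values, and these data determine $\delta$.

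Suppose $\delta_4=1$. By (C), $\delta$ is determined by $(\delta_1,\delta_2,\delta_3)$. If $w$ is $\delta_2$ or $\delta_3$, then this triple is determined by the position and value of $w$. There are at most $2(k-1)$ choices, since $w$ is not fixed. Otherwise (A) leaves at most four triples. Altogether,
\[
Q^{\fix}\leq3(j-2)(k-j-1)+2k+2\leq\tfrac34(k-3)^2+2k+2<(k-1)(k-2).
\]
The last inequality is equivalent to $k^2-2k-27>0$, which holds for $k\geq7$.

\textit{Case 2: $\sigma=546\,\gamma$ with $\gamma\in\{312,321\}$.} Here $\Gamma(\delta)\subseteq\{4,5\}$. Suppose equality holds. The fixed point 5 plays $\sigma_4=3$, so $657$ is a subsequence of $\delta_1\delta_2\delta_3\delta_4$. If the fixed point 4 played $\sigma_2$, then $\delta$ would end in $\gamma$ and contain $\sigma$. So it plays $\sigma_4$, and $\delta_1\delta_2\delta_3$ is an occurrence of 213 with all letters at least 4. This forces $\delta_1\delta_2\delta_3=657$. The last four letters avoid $\gamma$, so $Q^{\fix}\leq14<20$.

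\textit{Case 3: $\sigma=435\,\gamma$ with $\gamma\in\{12,21\}$.} Here $\Gamma(\delta)\subseteq\{3,4,5\}$. The fixed point 4 can play $\sigma_4$ only if $\gamma=21$ and $\delta=546123$, in which case $\Gamma(\delta)=\{4\}$. For all other $\delta$ we have the following.
\begin{itemize}
\item If $3\in\Gamma(\delta)$, then it plays $\sigma_2$, and $\delta_1,\delta_2,\delta_3\geq3$.
\item If $4\in\Gamma(\delta)$, then it plays $\sigma_2$, so $\delta_4\geq5$.
\item If $5\in\Gamma(\delta)$, then it plays $\sigma_3$, so $\delta$ ends in $\gamma$ and has 4 before 3. Avoidance forces $\delta_4=3$.
\end{itemize}
So $\{4,5\}$ is never contained in $\Gamma(\delta)$, and $\{3,5\}$ is contained in it for at most six $\delta$. If $\{3,4\}\subseteq\Gamma(\delta)$, then $\delta$ ends in $\gamma$. Its first four letters avoid 213, so they are $3456$, $3465$, $3645$, or $6345$. Hence $Q^{\fix}\leq10<12$.
\end{proof}

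\section{A pattern attaining the bound}\label{s-ex}

\begin{proof}[Proof of Theorem \ref{t-ex}]
The pattern $\sigma=9\;1\;8\;10\;7\;2\;3\;4\;5\;6$ is both a derangement and a desarrangement, so it is balanced at every $n\leq10$. It has no upper point, and its only lower point is 1. Lemmas \ref{l-pix} and \ref{l-fix} give $P_1=F_1=19$ and $P_0=F_0=82$, so it is balanced at 11. By Theorem \ref{t-main}, it remains only to prove balance at 12.

In a permutation of length 12, a fixed point can play only 1 or 7. The first role needs the minimum to be extra, and the second needs both extra letters to exceed 7. So an occurrence uses at most one fixed point, just as it uses at most one pixed point. For both statistics, then, $\st\leq2$ on $U_{12}$, and the elements with $\st=2$ are the extensions of the 19 covers with $\st=1$.

Of those covers, eleven are extensions of $\sigma$, and the other eight have distinct reductions different from $\sigma$. For $\pix$ this is the equality $N=c-1$ in the proof of Lemma \ref{l-twins}. For $\fix$ the reductions are the eight ways of moving the 1 to the right. So each statistic equals 2 on $\binom{12}{2}+8\cdot11$ elements of $U_{12}$. It equals 1 on $12\cdot82+T^{\st}$ elements. We show that $T^{\pix}=T^{\fix}=712$.

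\textit{Pixed points.} We first count the $\pi\in\Sym_{12}$ with $\pix(\pi)=1$ that have an occurrence starting at $\pi_1$. They satisfy $\pi_2>\pi_3<\pi_4$. One of these three letters plays 1, and we may replace it by $\pi_3$. So $\pi-\pi_2$ is a cover $\sigma[a,b]$ with $a\geq2$ and $(a,b)\neq(2,0)$. The cells with $b\geq1$ give $9\cdot10-2\cdot8=74$ covers, each allowing 11 values of $\pi_2$. The cells with $b=0$ give 8 covers, each allowing 10 values. The total is 894.

We subtract those whose reduction $\delta$ contains $\sigma$. There are 82 such desarrangements, and in each $\delta_1$ plays 9. Taking $\pi_1$ adjacent in value to $\pi_2$ gives 164 permutations. Otherwise $\{\pi_1,\pi_2\}=\{9,11\}$, since both letters can play 9. Deleting either a suitable letter at most 10 or a suitable letter at least 10 from $\pi_3\cdots\pi_{12}$ then leaves a copy of $\rho$. By the proof of Lemma \ref{l-cells}, so does deleting 10 itself. Hence $\delta=\sigma[a,b]$ with $2\leq a\leq10$, where $b=9$ if $\pi_1=11$ and $b=8$ if $\pi_1=9$. All 18 of these choices occur. Thus
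\[
T^{\pix}=894-164-18=712.
\]

\textit{Fixed points.} We count the cases (A), (B), and (C) from the proof of Proposition \ref{p-der}, with $j=5$.

For (A), consider the $\omega\in\Sym_{12}$ in which $\omega_2=2$ plays 1. Each is obtained from one of the 74 covers above by inserting a new minimum in one of 10 places, so there are 740. Those with a second fixed point are extensions of the nine covers $\sigma[a,0]$ with $a\geq2$. These covers have distinct reductions, and each has 10 extensions in which 2 still plays 1, giving 90.

We must also remove the $\omega$ whose reduction is one of the 82 derangements covering $\sigma$. Such a derangement satisfies (A) whenever its first letter plays 9. The exceptions are the eight covers $\sigma[0,b]$ with $b\notin\{0,8,9\}$, and these fail (A) because they do not begin with 9 or 10. So (A) contributes $740-90-74=576$.

For (B), $\delta$ begins $2\;10$ and is determined by the position of its 1. It is always a derangement, and it avoids $\sigma$ exactly when that position is one of $4,\dots,11$. So (B) contributes 8.

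For (C), $\delta$ is an arrangement of $1,7,8,9,10,11$ followed by $2\,3\,4\,5\,6$. The requirement is that some large letter before the 1 lie in value between the members of an increasing pair of large letters after the 1. Let $t$ be the number of letters before the 1.
\begin{itemize}
\item For $t=1$, an arrangement fails when all large letters above the first precede all those below it. This leaves $120-(24+6+4+6+24)=56$.
\item For $t=2$, the patterns $123$, $132$, $213$, $231$, $312$, $321$ of the last three large letters allow $7,7,7,4,4,0$ sets of values for the first two. This gives $2\cdot29=58$.
\item For $t=3$, the last two large letters are increasing and not consecutive integers. This gives $6\cdot3!=36$.
\end{itemize}
All 150 of these permutations are derangements. If one of them contains $\sigma$, then the extra letter is large, since $\sigma_2=1$ and $\sigma_6=2$. So the ones containing $\sigma$ are the covers from $[0,5]\times[6,10]$, and there are $30-2\cdot4=22$. Hence (C) contributes 128, and
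\[
T^{\fix}=576+8+128=712.\qedhere
\]
\end{proof}

We close with two questions that we have not resolved. First, Theorem \ref{t-main} concerns the full distributions, whereas $132$-avoiding derangements and desarrangements are equinumerous \cite{B}. Does any pattern of length at least 4 have this weaker property? Second, is there a set of two patterns, both of length at least 4, over whose avoiders $\pix$ and $\fix$ are equidistributed for every length?

\end{document}
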